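# The Optimal Stability in Gradients of Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stability in gradients controls the gap between the empirical and population gradients of a trained model. For convex problems, gradient descent attains a stability of order $1/n$, where $n$ is the sample size. For nonconvex problems, the general bounds rely on subsampling and have order $1/\sqrt n$. We ask whether this slower rate is unavoidable, and show that the answer depends on the dimension $d$. Among all algorithms that reduce the empirical gradient to an inverse logarithmic level, the best stability in gradients is $\min\{\sqrt d/n,\,1/\sqrt n\}$ up to logarithmic factors. If stability is measured by a $p$-th moment, it is $\min\{\sqrt d/n,\,n^{-1/p}\}$. The first term is attained by a new modification of noisy gradient descent. The lower bound comes from a learning problem on hyperbolic space, which we embed into a Euclidean space of nearly the same dimension without creating stationary points. As a consequence, no algorithm can obtain a dimension-free population rate better than $n^{-1/4}$ through stability in gradients, although the rate $n^{-1/3}$ is achievable.

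## 1 Introduction

A stability analysis of a learning algorithm has two parts. One shows that the algorithm solves the empirical problem, and that its output changes little when a training example is replaced (Bousquet and Elisseeff, 2002). The two goals compete, since an algorithm that ignores the data is perfectly stable. The reach of the method therefore depends on how much stability is compatible with successful optimization.

For nonconvex and smooth problems, success means a small empirical gradient. Lei (2023) introduced the corresponding notion of *uniform stability in gradients*, which is the root mean square change of a loss gradient at the output. He proved that it bounds the gap between empirical and population gradients, up to a sampling error. He also showed that a *sampling-determined* algorithm reading $T$ random examples has stability $O(\sqrt{T/n})$.

The square root has a simple origin. With probability about $T/n$, the algorithm reads the replaced example and may then move far away. With the remaining probability, it does not move. A full-batch method for a convex problem instead always moves by $O(1/n)$. The two behaviors have first moments of the same order in $n$, but very different second moments. This suggests the following question.

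*Can a nonconvex optimizer respond to a replaced example by a small movement, or are rare large jumps necessary?*

We show that small movements suffice when $d\ll n$, and that subsampling has the optimal dependence on $n$ once $d\ge n$. Our contributions are listed below and compared with earlier bounds in Table 1.

(a) We give an algorithm with empirical gradient at most $\alpha$ and stability $O(\alpha^{-4}\sqrt{pd}/n)$ in the $p$-th moment, simultaneously for all $p$.

(b) We prove a lower bound for all algorithms. Up to logarithmic factors, the stability is at least $\min\{e^{c/\alpha}/n,\sqrt d/n,n^{-1/p}\}$. The three terms correspond to early stopping, noise injection and subsampling.

(c) We derive two limits of stability analysis in high dimensions. The sum of the optimization error and the stability in gradients is at least $n^{-1/4}$ up to logarithmic factors. Furthermore, no successful optimizer is almost surely argument stable at a polynomial rate.

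## 2 Related Work

**Algorithmic Stability.** Hardt et al. (2016) analyzed gradient methods through the expansiveness of their updates. Chen et al. (2018) studied the trade-off between stability and convergence for convex problems. Lower bounds for particular methods were given by Bassily et al. (2020) and Attia and Koren (2021). The closest work to ours is Lei (2023). His connection between stability in gradients and generalization was extended to high probability (Fan and Lei, 2024; Zhu et al., 2024; Nguyen-Cung and Nguyen, 2026) and to heavy-tailed noise (Chen et al., 2026). These works take the stability parameter as given, or bound it for specific algorithms. They do not determine how small it can be.

**Privacy and Correlated Sampling.** Our lower bound uses the fingerprinting method (Bun et al., 2014; Dwork et al., 2015), which shows that accurate estimates of a mean must correlate with individual examples. Such correlations obstruct privacy and force memorization already for convex problems (Arora et al., 2023; Attias et al., 2024). They do not by themselves obstruct stability, since the sample mean is $O(1/n)$-stable in every dimension. Our construction uses nonconvexity to magnify them into large distances. Our upper bound uses sampling by a Poisson process (Maddison et al., 2014; Li and El Gamal, 2018). We combine it with weights that vanish at decision boundaries, an idea from Lipschitz extension (Lee and Naor, 2005).

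**Lower Bounds in Optimization.** Negative curvature was used for oracle lower bounds on manifolds by Hamilton and Moitra (2021) and Criscitiello and Boumal (2022). Placing a valley inside a landscape that otherwise leads back to the starting point goes back at least to Vavasis (1993). We use both ideas in a setting where the domain is Euclidean and the algorithm knows the entire empirical risk.

## 3 Problem Setup

Let $S=(z_1,\ldots,z_n)$ be a dataset from a sample space $\mathcal Z$, and let $f:\mathbb R^d\times\mathcal Z\to\mathbb R_+$ be a loss. The empirical risk is $F_S(w)=\frac1n\sum_if(w;z_i)$. If the examples are drawn independently from a distribution $\mathcal D$, the population risk is $F(w)=\mathbb E_{z\sim\mathcal D}f(w;z)$. We write $S\sim S'$ if two datasets differ in at most one example.

The symbol $\|\cdot\|$ denotes a Euclidean, Hilbert or Riemannian norm. A function is $L$-smooth if its gradient is $L$-Lipschitz. The letters $c,C$ denote positive absolute constants whose values may change.

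**Definition 3.1 (Admissible Loss).** A loss is *admissible* if, for every $z$, the function $f(\cdot;z)$ is nonnegative, $1$-Lipschitz and $1$-smooth, and $f(0;z)\le1$.

**Definition 3.2 (Stability and Optimization Error).** For a randomized algorithm $A$ and $p\ge1$, define
$$
\epsilon_p(A)=\sup_{S\sim S'}\sup_z\big(\mathbb E_A\|\nabla f(A(S);z)-\nabla f(A(S');z)\|^p\big)^{1/p},
$$
where the two runs share their random seed. Define also
$$
\alpha(A)=\sup_{\mathcal D}\ \mathbb E_{S\sim\mathcal D^n,A}\|\nabla F_S(A(S))\|.
$$

The quantity $\epsilon_2(A)$ is the uniform stability in gradients. For admissible losses, Theorem 4.4 of Lei (2023) gives
$$
\mathbb E\|\nabla F(A(S))\|\le\alpha(A)+4\epsilon_2(A)+n^{-1/2}.\tag{3.1}
$$

We study the best stability compatible with an optimization error $\alpha$:
$$
\epsilon_p^*(n,d,\alpha)=\sup_{f\text{ admissible}}\ \inf_{A:\,\alpha(A)\le\alpha}\epsilon_p(A).
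$$
The algorithm may depend on $f$ and has unlimited computation. By smoothness, a lower bound on $\epsilon_p(A)$ is also a lower bound on the argument stability $\sup_{S\sim S'}(\mathbb E\|A(S)-A(S')\|^p)^{1/p}$.

| Problems | Algorithm | Reference | Bound on $\epsilon_2$ |
|---|---|---|---|
| convex | gradient descent | Hardt et al. (2016) | $O(\alpha^{-2}/n)$ |
| nonconvex | SGD | Lei (2023) | $O(\alpha^{-2}/\sqrt n)$ |
| nonconvex | modified noisy gradient descent | Theorem 4.1 | $O(\alpha^{-4}\sqrt d/n)$ |
| nonconvex | every algorithm | Corollary 4.4 | $\widetilde\Omega(\min\{e^{c/\alpha}/n,\sqrt d/n,1/\sqrt n\})$ |

*Table 1: Stability in gradients at optimization error $\alpha$. A tilde hides powers of $\log n$.*

## 4 Stability and Stationarity

### 4.1 Upper Bounds

Our first theorem gives three ways to optimize stably. Part (b) is new. Parts (a) and (c) follow from the arguments of Hardt et al. (2016) and Lei (2023), respectively. The proof is given in Appendix A.

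**Theorem 4.1 (Stable Algorithms).** *Let $f$ be admissible and $\alpha\in(0,1)$. Each of the following bounds is attained, for all $p\ge1$, by an algorithm satisfying $\mathbb E_A\|\nabla F_S(A(S))\|\le\alpha$ on every dataset.*

*(a) $\epsilon_p(A)\le 2\cdot4^{1/\alpha^2}/n$.*

*(b) $\epsilon_p(A)\le C\alpha^{-4}\sqrt{pd}/n$.*

*(c) $\epsilon_p(A)\le C(\alpha^3n)^{-1/p}$.*

**Remark 4.2.** Two runs of noisy gradient descent can be coupled to agree except with probability $O(\sqrt d/n)$, for fixed $\alpha$. This only gives the bound $O((\sqrt d/n)^{1/p})$. To prove Part (b), we shrink the output toward the origin whenever the selected trajectory is close to being replaced by another. The output then depends continuously on $F_S$, and it is modified only with small probability.

### 4.2 Lower Bounds

The next theorem is our main result. The proof is given in Appendix B.

**Theorem 4.3 (Instability of All Algorithms).** *Let $n\ge10$, $0<\theta\le1/10$ and $\theta e^K\ge100$. If $d\ge CK^5\theta^{-4}e^{2K}\log n$, then there is an admissible loss on $\mathbb R^d$ with the following property. Every algorithm with $\alpha(A)\le c\theta/K$ satisfies*
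$$
\epsilon_p(A)\ge\frac{c}{K^{3/2}}\min\Big\{\frac{e^K}{\theta n},\ (\theta^2n)^{-1/p},\ 1\Big\}\qquad\text{for all }p\ge1.
$$

Choosing $K$ as large as the assumptions permit gives the optimal dependence on $n$ and $d$. The proof is given in Appendix C.

**Corollary 4.4 (Optimal Stability).** *If $n\ge C$, $d\ge C\log^6n$ and $\alpha\le c$, then*
$$
\epsilon_p^*(n,d,\alpha)\ge\frac{c}{\log^{9/2}n}\min\Big\{\frac{e^{c/\alpha}}n,\ \frac{\sqrt d}n,\ n^{-1/p}\Big\}.
$$
*If in addition $p$ is fixed and $(\log n)^{-O(1)}\le\alpha\le c/\log n$, then*
$$
\epsilon_p^*(n,d,\alpha)=\widetilde\Theta\Big(\min\Big\{\frac{\sqrt d}n,\ n^{-1/p}\Big\}\Big).
$$

**Remark 4.5.** A polynomial loss relative to $1/n$ at this accuracy needs three conditions at once: nonconvexity, high dimension and a moment $p>1$. If any one is removed, the rate $\widetilde O(1/n)$ is attainable. The lower bound compares only two datasets at a time, so it also holds if each pair is allowed its own coupling of the outputs.

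## 5 Applications to Generalization Analysis

We now apply Theorem 4.3 to two connections between stability and generalization. The proofs are given in Appendix C.

**Nonconvex and Smooth Problems.** Lei (2023) used (3.1) to derive the rate $n^{-1/6}$ for SGD. We show that no choice of algorithm can take this approach beyond $n^{-1/4}$.

**Proposition 5.1 (Limit of Stability in Gradients).** *If $n\ge10^4$ and $d\ge Cn^3\log^6n$, there is an admissible loss for which every algorithm satisfies*
$$
\alpha(A)+\epsilon_2(A)\ge c\,n^{-1/4}\log^{-3/2}n.
$$
*For every admissible loss, some algorithm satisfies $\alpha(A)+\epsilon_2(A)\le Cn^{-1/5}$.*

**Remark 5.2.** One pass of SPIDER attains $\mathbb E\|\nabla F(A(S))\|=O(n^{-1/3})$ for admissible losses (Fang et al., 2018). Hence even the best application of (3.1) loses a polynomial factor.

**Weakly Convex Problems.** The high-probability bound for Moreau envelopes in Lei (2023, Theorem 4.8) assumes that $\|A(S)-A(S')\|\le\epsilon$ almost surely. Admissible losses are $1$-weakly convex, and the relevant envelope is $F_{S,1/2}(w)=\min_v\{F_S(v)+\|v-w\|^2\}$.

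**Proposition 5.3 (Limit of Almost Sure Stability).** *If $n\ge10^3$ and $d\ge Cn^2\log^6n$, there is an admissible loss with the following property. Suppose $\mathbb E\|\nabla F_{S,1/2}(A(S))\|\le c/\log n$ for every distribution, and $\|A(S)-A(S')\|\le\epsilon$ almost surely for all $S\sim S'$. Then $\epsilon\ge c\log^{-3/2}n$.*

## 6 Conclusions

We determined how the optimal stability in gradients depends on the sample size and the dimension, up to logarithmic factors and powers of the target accuracy. The square-root rate of sampling-determined algorithms can be improved when $d\ll n$, and cannot be improved when $d\ge n$.

We did not determine the exact dependence on $\alpha$. In high dimensions, Theorem 4.3 gives $(\alpha^2n)^{-1/p}$ up to logarithmic factors, while Theorem 4.1 gives $(\alpha^3n)^{-1/p}$. The exponential term lies between $e^{c/\alpha}$ and $e^{C/\alpha^2}$. We also do not give an efficient implementation of the algorithm in Theorem 4.1(b).

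## A Proofs on Upper Bounds

We first show that small likelihood ratios can be converted into argument stability in every moment.

**Lemma A.1.** *For each $S$, let $P_S$ be a positive probability density with respect to a $\sigma$-finite measure $\lambda$ on a space $\Omega$. Let $\kappa\in(0,1]$. Suppose that for all $S\sim S'$ and $t\ge0$,*
$$
\Pr_{\omega\sim P_S}\Big\{\Big|\log\frac{P_{S'}(\omega)}{P_S(\omega)}\Big|>\kappa(1+t)\Big\}\le2e^{-t^2/2}.\tag{A.1}
$$
*Let $g:\Omega\to\mathbb R^d$ satisfy $\|g\|\le R$, and let $\beta\in(0,1)$. Then there are an algorithm $A$ and random variables $\omega_S\sim P_S$ such that $\Pr\{A(S)\ne g(\omega_S)\}\le\beta$ and*
$$
\big(\mathbb E\|A(S)-A(S')\|^p\big)^{1/p}\le CR\kappa\sqrt p/\beta\qquad\text{for all }S\sim S',\ p\ge1.
$$

*Proof.* The seed is a Poisson process $\{(\omega_j,t_j)\}$ on $\Omega\times(0,\infty)$ with intensity $\lambda\otimes\mathrm{Leb}$. Given $S$, define the arrival time, margin and weight of point $j$ by
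$$
\Gamma_j(S)=\frac{t_j}{P_S(\omega_j)},\qquad m_j(S)=\min_{i\ne j}\log\frac{\Gamma_i(S)}{\Gamma_j(S)},\qquad a_j(S)=\min\Big\{1,\frac{(m_j(S))_+}\beta\Big\}.
$$
Only the first arrival has positive weight. We output $A(S)=\sum_ja_j(S)g(\omega_j)$.

Fix $S$ and number the points so that the times $\Gamma_j=\Gamma_j(S)$ increase. By the mapping theorem, these times form a Poisson process of rate one. The marks $\omega_j$ are independent draws from $P_S$, independent of the times. Set $\omega_S=\omega_1$. Since $\Gamma_1/\Gamma_2$ is uniform on $[0,1]$, we have $\Pr\{a_1(S)<1\}=1-e^{-\beta}\le\beta$.

Now let $S'\sim S$. Put $\ell_j=\log(P_{S'}(\omega_j)/P_S(\omega_j))$, and put $L_j=\log(\Gamma_j/\Gamma_2)\ge0$ for $j\ge2$. We have $\Gamma_j(S')=\Gamma_je^{-\ell_j}$. Using $\kappa\le1$, we get
$$
m_1(S)-m_1(S')=-\ell_1+\sup_{j\ge2}(\ell_j-L_j)\le|\ell_1|+\kappa W,\qquad W=\sup_{j\ge2}\big(|\ell_j|/\kappa-L_j\big)_+.
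$$
The beta distribution of $\Gamma_2/\Gamma_j$ gives $\mathbb Ee^{-2L_j}=6/(j(j+1))$. Hence, for $t\ge2$,
$$
\Pr\{W>1+t\}\le\sum_{j\ge2}2\,\mathbb Ee^{-(t+L_j)^2/2}\le2e^{-t^2/2}\sum_{j\ge2}\mathbb Ee^{-2L_j}=6e^{-t^2/2}.
$$
It follows that
$$
\sum_j\big(a_j(S)-a_j(S')\big)_+=\big(a_1(S)-a_1(S')\big)_+\le(|\ell_1|+\kappa W)/\beta
$$
has $L^p$ norm at most $C\kappa\sqrt p/\beta$. The same bound holds with $S$ and $S'$ exchanged. The claim follows from $\|A(S)-A(S')\|\le R\sum_j|a_j(S)-a_j(S')|$. ∎

*Proof of Theorem 4.1.* Consider the iteration $w_1=0$, $w_{t+1}=w_t-\nabla F_S(w_t)+\zeta_t$. Smoothness gives
$$
F_S(w_{t+1})\le F_S(w_t)-\tfrac12\|\nabla F_S(w_t)\|^2+\tfrac12\|\zeta_t\|^2,
$$
and therefore
$$
\sum_{t=1}^T\|\nabla F_S(w_t)\|^2\le2+\sum_{t=1}^T\|\zeta_t\|^2.\tag{A.2}
$$
Let $r$ be uniform on $\{1,\ldots,T\}$.

For Part (a), take $\zeta_t=0$ and $T=\lceil2/\alpha^2\rceil$, and output $w_r$. The optimization error is at most $\alpha$ by (A.2). The distance $\delta_t$ between the runs on neighboring datasets satisfies $\delta_1=0$ and $\delta_{t+1}\le2\delta_t+2/n$. Thus $\delta_r\le2^T/n$.

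For Part (b), take $T=\lceil12/\alpha^2\rceil$ and independent $\zeta_t\sim N(0,\sigma^2I)$ with $\sigma^2=1/(dT)$. Put $\kappa=2T\sqrt d/n$. We may assume $\kappa\le1$, since every algorithm has $\epsilon_p\le2$.

Let $P_S$ be the density of $\omega=(w_2,\ldots,w_{T+1},r)$. With $\Delta_t=\nabla F_{S'}(w_t)-\nabla F_S(w_t)$, the log-likelihood ratio under $P_S$ is
$$
-\sigma^{-2}\sum_t\langle\zeta_t,\Delta_t\rangle-\tfrac12\sigma^{-2}\sum_t\|\Delta_t\|^2.
$$
Since $\|\Delta_t\|\le2/n$, the first term is a sub-Gaussian martingale with variance proxy $\kappa^2$. The second has magnitude at most $\kappa^2/2$. This proves (A.1).

Let $g(\omega)=w_r$ if $\|w_r\|\le4\sqrt T$, and $g(\omega)=0$ otherwise. The sum $\sum_t\|\zeta_t\|^2$ has mean $1$ and variance $2/(dT)$, so it exceeds $2$ with probability at most $2/T$. When it does not, (A.2) and the Cauchy–Schwarz inequality give $\|w_r\|\le(2+\sqrt2)\sqrt T$.

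Apply Lemma A.1 with $R=4\sqrt T$ and $\beta=\alpha/3$. All gradients have norm at most one, so the optimization error is at most $\sqrt{3/T}+2/T+\beta\le\alpha$. The stability is at most $CT^{3/2}\sqrt{pd}/(\alpha n)$, as required.

For Part (c), we use Theorem 1 of Fang et al. (2018). If the smoothness, gradient variance and initial gap are at most one, SPIDER attains expected gradient norm $\alpha$ from $T=O(\alpha^{-3})$ independent examples. Run it on $F_S$ with uniformly drawn indices. The runs on $S\sim S'$ agree unless the replaced index is drawn. Therefore $\epsilon_p(A)^p\le2^pT/n$. ∎

## B Proof of Theorem 4.3

**Intuition.** A sphere of radius $K$ in hyperbolic space has circumference of order $e^K$. We construct a problem whose solutions lie near such a sphere, in a direction correlated with the mean of the data. An algorithm that averages all examples changes this direction by about $1/(\theta n)$, and hence moves by about $e^K/(\theta n)$. An algorithm that uses only $\theta^{-2}$ examples jumps with probability $1/(\theta^2n)$. We show that no algorithm does better than both. We then turn the hyperbolic ball into the floor of a valley in $\mathbb R^d$.

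Throughout, set
$$
M=\sinh(K+2),\qquad k=\lceil100M^2\log n\rceil,\qquad\mathcal Z_0=\{z\in\mathbb R^k:\|z\|\le2\}.
$$
The assumptions imply $K\ge6$ and $\theta M\ge300$.

### B.1 A Problem on Hyperbolic Space

Hyperbolic space consists of the points $x=(x_0,v)\in\mathbb R\times\mathbb R^k$ with $x_0=\sqrt{1+\|v\|^2}$. Its distance is given by $\cosh\operatorname{dist}(x,x')=x_0x_0'-\langle v,v'\rangle$. Let $r=r(x)$ be the distance from $o=(1,0)$, so that $x_0=\cosh r$ and $\|v\|=\sinh r$. We work on the convex ball $B=\{r\le K+2\}$.

We use the standard facts that $\|\nabla^2r\|\le\coth r$, and that a function $s(x)=ax_0-\langle v,z\rangle$ satisfies
$$
\|\nabla s\|^2=s^2+\|z\|^2-a^2,\qquad\nabla^2s=s\cdot\mathrm{Id}.\tag{B.1}
$$
For $z\in\mathcal Z_0$, the function $\operatorname{arcsinh}s$ is therefore $2$-Lipschitz and has Hessian bounded by an absolute constant. Define
$$
s_z(x)=\theta x_0-\langle v,z\rangle,\qquad h_z=\operatorname{arcsinh}s_z+2(r-K)_+^2,\qquad h_S=\frac1n\sum_ih_{z_i}.
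$$
On $B$, each $h_z$ is $C$-Lipschitz and $C$-smooth, and $|h_z|\le CK$. Moreover,
$$
\partial_rh_z\ge2\qquad\text{when }r\ge K+1.\tag{B.2}
$$

**Lemma B.1.** *Let $z_i=m+\xi_i\in\mathcal Z_0$, and suppose every convex combination of the $z_i$ has norm at least $2\theta$. Let $x\in B$ satisfy $\|\nabla h_S(x)\|\le\theta/100$. If at most $n/10$ indices satisfy $|\langle v,\xi_i\rangle|>1$, then $\langle v,m\rangle\ge\theta M/8$.*

*Proof.* Write $s_i=s_{z_i}(x)$ and $\bar s=\theta x_0-\langle v,m\rangle$. Set
$$
a_i=(1+s_i^2)^{-1/2},\qquad a=\frac1n\sum_ia_i,\qquad b=\frac1n\sum_ia_is_i,\qquad\bar z=\frac{\sum_ia_iz_i}{\sum_ia_i}.
$$
At least $0.9n$ indices have $|s_i-\bar s|\le1$. If $|\bar s|\le3$, then $a\ge0.9/\sqrt{17}>0.2$. If $|\bar s|>3$, then $b\operatorname{sign}(\bar s)\ge0.9\cdot2/\sqrt5-0.1>0.7$.

Suppose $r\le K$. Then $\nabla h_S(x)=a\nabla s_{\bar z}(x)$ and $b=as_{\bar z}(x)$. By (B.1),
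$$
\|\nabla h_S(x)\|^2=b^2+a^2(\|\bar z\|^2-\theta^2)\ge b^2+3a^2\theta^2.
$$
In both cases this contradicts the assumption on $x$. Hence $r>K$.

Next, differentiation gives $\partial_rs_z=s_z\coth r-\theta/\sinh r$. If $\bar s>3$, then $\partial_rh_S\ge b\coth r-\theta/\sinh r>0.6$, which is again a contradiction. Thus $\bar s\le3$, and
$$
\langle v,m\rangle\ge\theta\cosh K-3\ge\theta M/7.4-3\ge\theta M/8.\qquad∎
$$

### B.2 Instability on Hyperbolic Space

**Lemma B.2.** *Let $X:\mathcal Z_0^n\to B$ be a randomized algorithm. Suppose that for every distribution on $\mathcal Z_0$,*
$$
\Pr\{\|\nabla h_S(X(S))\|>\theta/100\}\le10^{-4}.
$$
*Let $\gamma=\sup_{S\sim S'}(\mathbb E\operatorname{dist}(X(S),X(S'))^p)^{1/p}$. Then*
$$
\gamma\ge c\min\{M/(\theta n),\ (\theta^2n)^{-1/p},\ 1\}.
$$

*Proof.* We may assume $\gamma\le10^{-6}$. Draw independent vectors $m\sim N(0,16\theta^2I/k)$ and $\xi_1,\ldots,\xi_n\sim N(0,I/k)$. Let $S$ consist of the projections of $z_i=m+\xi_i$ onto $\mathcal Z_0$. Given $m$, this is an i.i.d. sample.

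Let $\mathcal G$ be the event that $3\theta\le\|m\|\le5\theta$, that $|\langle\xi_i,m/\|m\|\rangle|\le\theta$ for all $i$, and that
$$
\Big\|\sum_{i\in J}\sigma_i\xi_i\Big\|\le\sqrt{|J|}+\frac{|J|}M\qquad\text{for all }J\subseteq\{1,\ldots,n\}\text{ and all signs }\sigma_i.\tag{B.3}
$$
By Gaussian concentration, (B.3) fails for a fixed signed set of size $j$ with probability at most $e^{-jk/(2M^2)}\le n^{-50j}$. There are at most $(2n)^j$ such sets. The other two conditions fail with probability at most $2e^{-k/64}+2ne^{-k\theta^2/2}$. Hence $\Pr(\mathcal G^c)\le n^{-10}$.

On $\mathcal G$, we have $\|\xi_i\|\le3/2$, so no projection takes place. Also $\langle z_i,m/\|m\|\rangle\ge2\theta$ for all $i$, so Lemma B.1 applies.

*Step 1: consequences of stability.* Let $S^{(i)}$ be $S$ with its $i$-th example replaced by $0$. Let $v$ and $v^{(i)}$ be the vector parts of $X(S)$ and $X(S^{(i)})$. Both have norm at most $M$. Set
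$$
e_i=\langle v,\xi_i\rangle,\qquad e_i'=\langle v^{(i)},\xi_i\rangle,\qquad J=\{i:|e_i|>1\}.
$$
Given $v^{(i)}$, the variable $e_i'$ is a centered Gaussian with variance at most $M^2/k$. Thus $\Pr\{|e_i'|>1/2\}\le n^{-10}$ and $\mathbb E\,\psi(e_i')=0$, where $\psi$ denotes projection onto $[-1,1]$.

The map $\psi\circ\sinh$ is $\sqrt2$-Lipschitz. On $\mathcal G$, the map $x\mapsto\operatorname{arcsinh}\langle v,\xi_i\rangle$ is $2$-Lipschitz by (B.1). Hence, on $\mathcal G$,
$$
|\psi(e_i)-\psi(e_i')|\le3\operatorname{dist}(X(S),X(S^{(i)})).
$$
Taking expectations and applying Markov's inequality, respectively, we obtain
$$
\mathbb E\,\psi(e_i)\le3\gamma+2n^{-10},\qquad\Pr\{|e_i|>1\}\le(6\gamma)^p+2n^{-10}.\tag{B.4}
$$

*Step 2: a lower bound on the total correlation.* By (B.4), we have $\Pr\{|J|>n/10\}\le7\cdot10^{-5}$. Lemma B.1 then gives $\langle v,m\rangle\ge\theta M/8$ outside an event of probability at most $2\cdot10^{-4}$. Since $\mathbb E\|m\|^2=16\theta^2$, the Cauchy–Schwarz inequality yields
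$$
\mathbb E\langle v,m\rangle\ge(1-2\cdot10^{-4})\frac{\theta M}8-4\theta M\sqrt{2\cdot10^{-4}}\ge\frac{\theta M}{16}.
$$
The posterior mean of $m$ given $z_1,\ldots,z_n$ is $\hat m=\frac{16\theta^2}{1+16n\theta^2}\sum_iz_i$. The posterior mean of $\sum_i\xi_i$ is therefore $\sum_iz_i-n\hat m=\hat m/(16\theta^2)$. The vector $v$ depends only on the $z_i$ and an independent seed. This gives the fingerprinting identity and the bound
$$
\mathbb E\sum_ie_i=\frac{\mathbb E\langle v,m\rangle}{16\theta^2}\ge\frac M{256\,\theta}.\tag{B.5}
$$

*Step 3: an upper bound on the total correlation.* We have
$$
\sum_ie_i\le\sum_i\psi(e_i)+\sum_{i\in J}(|e_i|-1).
$$
On $\mathcal G$, the last sum is at most $M\sqrt{|J|}$ by (B.3). Its expectation on $\mathcal G^c$ is at most $M\sum_i\mathbb E[\|\xi_i\|\mathbf 1_{\mathcal G^c}]\le Mn^{-4}$. By (B.4) and Jensen's inequality,
$$
\mathbb E\sum_ie_i\le3n\gamma+M\sqrt{n(6\gamma)^p}+3Mn^{-4}.
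$$
The last term is at most $M/(512\theta)$. Comparing with (B.5), we get
$$
\frac1{512\,\theta}\le\frac{3n\gamma}M+\sqrt{n(6\gamma)^p}.
$$
One of the two terms on the right is at least $1/(1024\theta)$, which proves the claim. ∎

### B.3 Embedding into Euclidean Space

We use three known results. Their constants do not depend on the dimension.

**(T1) Smooth extension** (Wells, 1973; Azagra et al., 2018). Let $E\subseteq\mathbb R^d$, $\phi:E\to\mathbb R$ and $g:E\to\mathbb R^d$. Suppose that for all $w,w'\in E$,
$$
|\phi(w')-\phi(w)-\langle g(w),w'-w\rangle|\le L\|w-w'\|^2,\qquad\|g(w)-g(w')\|\le L\|w-w'\|.
$$
Then some $CL$-smooth function on $\mathbb R^d$ has value $\phi$ and gradient $g$ on $E$.

**(T2) Dimension reduction** (Vershynin, 2018, Theorem 4.6.1, with a union bound). Consider $N$ subspaces of a Hilbert space, each of dimension at most $l$, and let $\delta\in(0,1)$. If $d\ge C\delta^{-2}(l+\log N)$, there is a linear map $P$ into $\mathbb R^d$ such that $|\langle Pa,Pb\rangle-\langle a,b\rangle|\le\delta\|a\|\|b\|$ whenever $a,b$ lie in the same subspace.

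**(T3) Lipschitz extension** (Lang and Schroeder, 1997). A Lipschitz map from a subset of $\mathbb R^d$ into a complete CAT(0) space, such as $B$, extends to $\mathbb R^d$ with the same constant.

**Lemma B.3.** *If $d\ge CK^5\theta^{-4}k$, there are an admissible loss on $\mathbb R^d$ with sample space $\mathcal Z_0\cup\{z_*\}$ and a map $\pi:\mathbb R^d\to B$ such that:*

*(a) $\operatorname{dist}(\pi(w),\pi(w'))\le CK^{3/2}\|\nabla f(w;z_*)-\nabla f(w';z_*)\|$ for all $w,w'$.*

*(b) For every $S\in\mathcal Z_0^n$, if $\|\nabla F_S(w)\|\le c\theta/K$, then $\|\nabla h_S(\pi(w))\|\le\theta/100$.*

*Proof.* We will choose, in this order, small absolute constants $\varrho$ and $\chi_0$, a large absolute constant $C_0$, and a small absolute constant $c_0$. Put
$$
\Lambda=C_0K,\qquad\eta=c_0\theta,\qquad\delta=(\eta/\Lambda)^2.
$$
In Steps 1–5, the constants in the estimates do not depend on $C_0$ or $c_0$, except in the requirement on $d$.

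*Step 1: the embedding.* We use the classical fact that $\log\cosh\operatorname{dist}$ is a squared Hilbert distance (Faraut and Harzallah, 1974). Explicitly, the smooth map $\iota(x)=\bigoplus_{j\ge1}(v/x_0)^{\otimes j}/\sqrt j$ satisfies
$$
\iota(o)=0,\qquad\|\iota(x)-\iota(x')\|^2=2\log\cosh t,\qquad t=\operatorname{dist}(x,x').\tag{B.6}
$$
Since $2\log\cosh t=t^2-t^4/6+O(t^6)$, the differential $d\iota_x$ is an isometry, and images of unit-speed geodesics have acceleration of norm $\sqrt2$. In particular, the second fundamental form of $\iota$ is bounded by an absolute constant. If $e$ is the unit tangent at $x$ pointing to $x'$, differentiating (B.6) gives
$$
\langle d\iota_xa,\iota(x')-\iota(x)\rangle=\langle a,e\rangle\tanh t.\tag{B.7}
$$

Let $\mathcal N$ be a maximal $\delta$-separated subset of $B$ containing $o$. Volume comparison gives $|\mathcal N|\le(2e^{K+3}/\delta)^k$. Apply (T2) to the subspaces spanned by $\iota(x),\iota(x')$ and the ranges of $d\iota_x,d\iota_{x'}$, for $x,x'\in\mathcal N$. Since $\log(1/\theta)\le K$, the assumed dimension suffices.

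For $x\in\mathcal N$, put $y_x=P\iota(x)$ and $T_x=P\,d\iota_x$. Let $Y=\{y_x:x\in\mathcal N\}$. Then $0\in Y$, the map $T_x$ changes norms by a factor of at most two, and
$$
c\min\{t,t^2\}\le\|y_x-y_{x'}\|^2\le C\min\{t,t^2\}.\tag{B.8}
$$

*Step 2: extending the losses.* At $y_x$, prescribe the value $h_z(x)$ and the gradient $T_x\nabla h_z(x)$. For distinct $x,x'\in\mathcal N$, by (B.7) and (T2), the first expression in (T1) is at most
$$
|h_z(x')-h_z(x)-\langle\nabla h_z(x),e\rangle\tanh t|+C\delta\|y_x-y_{x'}\|.
$$
The first term is at most $C\min\{t,t^2\}$. By (B.8) and $t\ge\delta$, the sum is at most $C\|y_x-y_{x'}\|^2$.

The field $d\iota(\nabla h_z)$ is bounded and $C$-Lipschitz on $B$, because $h_z$ is smooth and the second fundamental form is bounded. The prescribed gradients therefore differ by at most $C\min\{t,1\}\le C\|y_x-y_{x'}\|$.

By (T1), there is a $C$-smooth function $H_z$ on $\mathbb R^d$ with these values and gradients. The explicit formula of Azagra et al. (2018) makes it measurable in $z$. Write $H_S=\frac1n\sum_iH_{z_i}$.

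*Step 3: smoothing the distance to $Y$.* Let $E$ be the closed $2\varrho$-neighborhood of $Y$, where $\varrho\le1/2$. For $w\in E$, choose a nearest point $y_x\in Y$ and put $\nu=w-y_x$. For every $x'\in\mathcal N$, minimality gives
$$
2\langle\nu,y_{x'}-y_x\rangle\le\|y_{x'}-y_x\|^2.\tag{B.9}
$$
Call a unit tangent $e$ at $x$ *feasible* if $\exp_x(\sqrt\delta\,e)\in B$. A point $x'\in\mathcal N$ within distance $\delta$ of this endpoint satisfies $y_{x'}-y_x=\sqrt\delta\,T_xe+O(\delta)$. Hence (B.9) gives
$$
\langle\nu,T_xe\rangle\le C\sqrt\delta\qquad\text{for every feasible }e.\tag{B.10}
$$

We claim that for every $x'\in\mathcal N$,
$$
\langle\nu,y_{x'}-y_x\rangle\le C\|\nu\|\|y_{x'}-y_x\|^2+C\sqrt\delta\|y_{x'}-y_x\|.\tag{B.11}
$$
For $t\le\sqrt\delta$, this follows from (B.9). For $\sqrt\delta<t\le1$, the direction $e$ toward $x'$ is feasible and $y_{x'}-y_x=tT_xe+O(t^2)$, so it follows from (B.10). For $t>1$, it follows from $\|y_{x'}-y_x\|\ge c$.

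Fix $\varrho$ so that $C\|\nu\|\le1/4$ in (B.11). Consider two points $w=y+\nu$ and $w'=y'+\nu'$ of $E$, with their chosen nearest points. We have
$$
\|y'-y\|^2=\langle w'-w,y'-y\rangle+\langle\nu,y'-y\rangle+\langle\nu',y-y'\rangle.
$$
Applying (B.11) twice gives $\|y-y'\|\le2\|w-w'\|+C\sqrt\delta$. Therefore
$$
\|\nu-\nu'\|\le3\|w-w'\|+C\sqrt\delta.\tag{B.12}
$$
Minimality also gives $\|\nu'\|^2\le\|\nu\|^2+2\langle\nu,w'-w\rangle+\|w'-w\|^2$, and the same inequality with $w,w'$ exchanged. Together with (B.12), these show that the values $\|\nu\|^2$ and gradients $2\nu$ satisfy (T1), with $L=C$, on a maximal $\sqrt\delta$-separated subset of $E$. Let $q$ be the resulting $C$-smooth function. Using (B.12) once more, we obtain
$$
\big|q(w)-\|\nu\|^2\big|+\|\nabla q(w)-2\nu\|\le C\sqrt\delta\qquad\text{for all }w\in E.\tag{B.13}
$$

*Step 4: the loss.* Define $\chi=(1-q/\varrho^2)_+^2$ on $E$, and $\chi=0$ elsewhere. By (B.13), it vanishes when $\|\nu\|\ge3\varrho/2$. Hence $\chi$ is bounded, $C$-Lipschitz and $C$-smooth on $\mathbb R^d$.

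By (B.8), the set $E$ lies in a centered ball of radius $C\sqrt K$. Let $\Pi$ be the projection onto this ball. Let $U\ge0$ be the Huber function with $U(0)=0$ and $\nabla U=\Pi$. Define
$$
\tilde f(w;z)=U(w)+\chi(w)\big(H_z(w)-U(w)-\Lambda\big)\quad(z\in\mathcal Z_0),\qquad\tilde f(w;z_*)=U(w).
$$
On $E$, we have $\|\nabla H_z\|\le C$ and $|H_z|+U\le CK$. We take $C_0$ large enough that the last bound is at most $\Lambda/2$. For an absolute constant $C_1$, each $\tilde f(\cdot;z)$ is then $C_1\Lambda$-Lipschitz and $C_1\Lambda$-smooth, with $\tilde f\ge-C_1\Lambda$ and $\tilde f(0;z)\le C_1\Lambda$. Thus
$$
f=\frac{\tilde f+C_1\Lambda}{2C_1\Lambda}
$$
is admissible.

*Step 5: stationary points.* Let $\tilde F_S$ be the empirical risk of $\tilde f$, and suppose $\|\nabla\tilde F_S(w)\|\le\eta$. Outside $E$, the gradient is $\Pi(w)$, whose norm is at least $2\varrho$ because $0\in Y$. So $w\in E$. Differentiating and using (B.13) with $\Lambda\sqrt\delta=\eta$, we get
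$$
\|\chi\nabla H_S(w)+(1-\chi)w+2b\nu\|\le C\eta,\tag{B.14}
$$
where
$$
b=\frac{2\sqrt\chi}{\varrho^2}(\Lambda+U-H_S)\in\Big[\frac{\Lambda\sqrt\chi}{\varrho^2},\ C\Lambda\Big].
$$

We first rule out $\chi\le\chi_0$. In that case $\|\nu\|\ge\varrho/2$, and the vector $V=(1-\chi)w+2b\nu$ has norm at most $C\chi_0+C\eta$. There are two possibilities.

- If $r(x)\le\varrho/8$, then $\|y_x\|\le\varrho/4$. Hence $\langle V,\nu/\|\nu\|\rangle\ge(1-\chi)(\|\nu\|-\|y_x\|)\ge\varrho/8$.
- If $r(x)>\varrho/8$, let $e$ be the outward radial unit tangent. The direction $-e$ is feasible, so $\langle\nu,T_xe\rangle\ge-C\sqrt\delta$. By (B.7) and (T2), we have $\langle y_x,T_xe\rangle\ge\tanh r(x)-C\delta\sqrt K$. Hence $\langle V,T_xe\rangle\ge\frac12\tanh(\varrho/8)-C\eta$.

Both contradict the bound on $\|V\|$ when $\chi_0$ and $c_0$ are small. Therefore $\chi>\chi_0$.

Put $G=T_x\nabla h_S(x)$ and $N=2b\nu$. We have $\|\nabla H_S(w)-G\|\le C\|\nu\|$ and $|1-\chi|\le C\|\nu\|+C\sqrt\delta$. Since $\|w\|\le C\sqrt K$, inequality (B.14) gives
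$$
\|G+N\|\le C\sqrt K\|\nu\|+C\eta\le\tfrac12\|N\|+C\eta.\tag{B.15}
$$
The last step holds for large $C_0$, because $b\ge C_0K\sqrt{\chi_0}/\varrho^2$.

If $G\ne0$, the direction $-\nabla h_S(x)/\|\nabla h_S(x)\|$ is feasible. This is clear when $r(x)\le K+1$. Otherwise, by (B.2), it has an inward radial component of size at least $c$. Since $\nabla^2r$ is bounded there, $r$ decreases over a step of length $\sqrt\delta$.

Consequently, (B.10) gives $\langle N,G\rangle\ge-C\eta\|G\|$. Squaring (B.15), we find
$$
\|G\|^2+\|N\|^2-C\eta\|G\|\le\tfrac12\|N\|^2+C\eta^2.
$$
Thus $\|G\|+\|N\|\le C\eta$, which implies
$$
\|\nabla h_S(x)\|\le C\eta,\qquad\|w-y_x\|\le C\eta/K.\tag{B.16}
$$

*Step 6: the map $\pi$.* By (B.8) and $t\le2K+4$, the map $y_x\mapsto x$ is $C\sqrt K$-Lipschitz. Extend it by (T3) to $\pi_0:\mathbb R^d\to B$, and set $\pi=\pi_0\circ\Pi$. Part (a) follows from $\nabla f(w;z_*)=\Pi(w)/(2C_1\Lambda)$.

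If $\|\nabla F_S(w)\|\le\eta/(2C_1\Lambda)$, then Step 5 applies and $\Pi(w)=w$. By (B.16), we have $\operatorname{dist}(\pi(w),x)\le C\eta$. Smoothness of $h_S$ then gives $\|\nabla h_S(\pi(w))\|\le C\eta$, which is at most $\theta/100$ for small $c_0$. This proves Part (b). ∎

*Proof of Theorem 4.3.* Since $k\le Ce^{2K}\log n$, Lemma B.3 applies. Take its loss and let $\alpha(A)\le c\theta/K$ for a sufficiently small $c$. By Markov's inequality and Lemma B.3(b), the algorithm $X=\pi\circ A$ satisfies the assumption of Lemma B.2. By Lemma B.3(a), its stability satisfies $\gamma\le CK^{3/2}\epsilon_p(A)$. The claim follows from Lemma B.2 and $M\ge e^K$. ∎

## C Proofs on Optimal Stability and Applications

*Proof of Corollary 4.4.* Apply Theorem 4.3 with $\theta=1/10$ and
$$
K=\min\Big\{\frac c\alpha,\ \log n,\ \frac12\log\frac d{C\log^6n}\Big\}.
$$
With suitable constants in the corollary, all assumptions of the theorem hold. The lower bound follows from $K\le\log n$ and $e^K\ge c\min\{e^{c/\alpha},n,\sqrt d/\log^3n\}$. If $\alpha\le c/\log n$, then $e^{c/\alpha}\ge n$, so the exponential term can be dropped. Parts (b) and (c) of Theorem 4.1 give the matching upper bound. ∎

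*Proof of Proposition 5.1.* Apply Theorem 4.3 with $K=\log n$, $\theta=n^{-1/4}$ and $p=2$. Every algorithm has either $\alpha(A)>cn^{-1/4}/\log n$ or $\epsilon_2(A)\ge cn^{-1/4}\log^{-3/2}n$. For the upper bound, apply Theorem 4.1(c) with $\alpha=n^{-1/5}$. ∎

*Proof of Proposition 5.3.* Let $\hat w$ attain the minimum defining $F_{S,1/2}(w)$. Then $\nabla F_{S,1/2}(w)=2(w-\hat w)=\nabla F_S(\hat w)$. Smoothness gives $\|\nabla F_S(w)\|\le\frac32\|\nabla F_{S,1/2}(w)\|$. Now apply Theorem 4.3 with $\theta=1/10$ and $K=p=\log n$. The claim follows from $n^{-1/p}=1/e$ and $\epsilon\ge\epsilon_p(A)$. ∎

## References

- R. Arora, R. Bassily, T. González, C. Guzmán, M. Menart and E. Ullah. Faster rates of convergence to stationary points in differentially private optimization. *ICML*, 2023.
- A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. *NeurIPS*, 2021.
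- I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization and memorization. arXiv:2402.09327, 2024.
- D. Azagra, E. Le Gruyer and C. Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *Journal of Functional Analysis*, 2018.
- R. Bassily, V. Feldman, C. Guzmán and K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. *NeurIPS*, 2020.
- O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- M. Bun, J. Ullman and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *STOC*, 2014.
- H. Chen, K. Wei, X. Yuan and L. Luo. Stability and generalization of stochastic nonconvex optimization under heavy-tailed noise: From gradient norm to Goldstein stationarity. arXiv:2601.19730, 2026.
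- Y. Chen, C. Jin and B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.
- C. Criscitiello and N. Boumal. Negative curvature obstructs acceleration for strongly geodesically convex optimization, even with exact first-order oracles. *COLT*, 2022.
- C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.
- J. Fan and Y. Lei. High-probability generalization bounds for pointwise uniformly stable algorithms. *Applied and Computational Harmonic Analysis*, 2024.
- C. Fang, C. J. Li, Z. Lin and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- J. Faraut and K. Harzallah. Distances hilbertiennes invariantes sur un espace homogène. *Annales de l'Institut Fourier*, 1974.
- L. Hamilton and A. Moitra. A no-go theorem for robust acceleration in the hyperbolic plane. *NeurIPS*, 2021.
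- M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: Stability of stochastic gradient descent. *ICML*, 2016.
- U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geometric and Functional Analysis*, 1997.
- J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Inventiones Mathematicae*, 2005.
- Y. Lei. Stability and generalization of stochastic optimization with nonconvex and nonsmooth problems. *COLT*, 2023. Theorem numbers refer to arXiv:2206.07082.
- C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
- C. J. Maddison, D. Tarlow and T. Minka. A\* sampling. *NeurIPS*, 2014.
- T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026.
- S. A. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.
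- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- J. C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 1973.
- B. Zhu, S. Li, M. Yi and Y. Liu. Stability and sharper risk bounds with convergence rate $\tilde O(1/n^2)$. arXiv:2410.09766, 2024.
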